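# Spiked Matrix Estimation under Unknown Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal procedures for recovering a rank-one signal from a matrix with heterogeneous noise take the variance profile of the noise as an input. We study what can be achieved without it. The noise entries are independent, with unknown symmetric densities that may all differ. We construct one polynomial-time estimator that uses only the data matrix. If some unknown monotone transform of a Gaussian variance profile has rank $o(n)$, the estimator reaches the known-profile recovery threshold and, for sign signals, the exact known-profile Bayes risk. The same holds for non-Gaussian noise whose score matrices have rank $o(n)$. The order $o(n)$ cannot be improved. For arbitrary profiles, the estimator succeeds above a threshold given by the Fisher information of pooled noise densities, and we prove a matching minimax lower bound.

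**Keywords:** Adaptive estimation; Fisher information; Multicalibration; Spiked Wigner model; Variance profile.

## 1 Introduction

The spiked Wigner model asks for a vector $x\in\mathbb R^n$ given a noisy version of $xx^{\mathsf T}/\sqrt n$. It is a basic model for principal component analysis, synchronization and community detection. Most of its sharp theory assumes identically distributed noise. The Bayes risk for sign signals is then known (Deshpande et al., 2017), and non-Gaussian noise enters through its Fisher information (Lesieur et al., 2015; Perry et al., 2018).

Recent work gives each entry its own variance $\sigma_{ij}^2$. For block-constant profiles, Behne and Reeves (2022) and Guionnet et al. (2022) study the statistical limits. Pak et al. (2023) propose a spectral method, which Mergny et al. (2024) and Bandeira et al. (2024) show to work when the top eigenvalue of $(\sigma_{ij}^{-2})/n$ exceeds one. De and Kunisky (2025) prove low-degree lower bounds at this threshold without assuming blocks.

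These optimal procedures need the profile. Methods that do without it include plain PCA (Ferreira and Metz, 2026), diagonal imputation (Zhang et al., 2022) and row–column scaling (Landa and Kluger, 2023), but they come with no guarantee at this threshold. Montanari et al. (2018) adapt to an unknown noise density, provided that all entries share it. To our knowledge, it has remained open for which profiles the threshold and the optimal risk survive ignorance of the profile, and what replaces them otherwise. The difficulty is that each noise law is observed only once.

We answer these questions in three parts.

(i) *Sublinear rank costs nothing.* One estimator matches the known-noise threshold and, for sign signals, the known-noise Bayes risk. We determine that risk for every profile, with no block structure.

(ii) *Linear rank has a cost.* For each $a>0$, there are classes of profiles of rank at most $an$ on which recovery is possible with the profile and impossible, in the minimax sense, without it.

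(iii) *Pooled Fisher information governs arbitrary profiles.* Average the noise densities over the blocks of any partition into $o(n)$ classes. The same estimator reaches the threshold of the pooled model, without finding the partition. For a fixed number of classes this threshold is minimax sharp.

We learn the noise by combining score matching (Hyvärinen, 2005) and singular value thresholding (Chatterjee, 2015) with the boosting argument behind weak regularity and multicalibration (Frieze and Kannan, 1999; Hébert-Johnson et al., 2018; Gopalan et al., 2023). Using calibration to handle an unknown link is an idea of Gollakota et al. (2023). Refining a weak estimate computed with some vertices removed follows Mossel et al. (2016). All proofs are in the supplementary material.

## 2 Model and Method

### 2.1 General setup

We observe
$$Y_{ij}=Y_{ji}=n^{-1/2}x_ix_j+\xi_{ij},\qquad 1\le i<j\le n,$$
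where the $\xi_{ij}$ are independent of each other and of $x$, with unknown densities $p_{ij}$. All arrays are symmetric, and we include diagonal densities for notational convenience. The loss is
$$L(\widehat X)=n^{-2}\|\widehat X-xx^{\mathsf T}\|_F^2 .$$
We write "whp" for "with probability tending to one". *Weak recovery* means that $L\le1-c$ whp for some constant $c>0$. A *sign signal* is uniform on $\{-1,1\}^n$.

For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of even, positive, $C^2$ densities with
$$|p'(y)|\le\kappa(1+|y|)p(y),\qquad |p''(y)|\le\kappa(1+y^2)p(y),\qquad \int e^{|y|/\kappa}p(y)\,dy\le\kappa .$$
This set is convex. For large $\kappa$ it contains all centered Gaussian and logistic densities with scales in a given compact subset of $(0,\infty)$.

Write $\psi_p=-p'/p$ for the score and $I(p)=\mathsf E_p\psi_p^2$ for the Fisher information. Both are applied entrywise to arrays. Since $I(p)\ge1/\mathrm{Var}(p)$, there is $\kappa_1=\kappa_1(\kappa)$ with $2/\kappa_1\le I(p)\le\kappa_1/2$ on $\mathcal P_\kappa$. Let $\mathcal M$ be the set of symmetric $n\times n$ matrices with entries in $[1/\kappa_1,\kappa_1]$.

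### 2.2 Low-rank modeling of the noise

Call a sequence of arrays $\nu=(\nu_{ij})$ in $\mathcal P_\kappa$ *simple* if
$$\big\|(\psi_{\nu_{ij}}(y))_{i,j}\big\|_*=o(n^{3/2})\quad\text{for each fixed }y,$$
where $\|\cdot\|_*$ is the nuclear norm. This holds whenever these matrices have rank $o(n)$.

Given any array $p$ and a partition of $[n]$, the *pooled array* $\bar p$ replaces $p_{ij}$ by the average density over the block containing $(i,j)$. If the partition has $o(n)$ classes, then $\bar p$ is simple.

### 2.3 Score weighting: motivations and challenges

Let $\varphi(s)=\mathsf E\tanh(s+\sqrt s\,Z_0)$ with $Z_0\sim\mathcal N(0,1)$. For $S\in\mathcal M$, let $q(S)$ be the largest solution in $[0,1]^n$ of
$$q=\varphi(Sq/n),$$
where $\varphi$ acts coordinatewise. Writing $\bar z$ for the average coordinate of a vector $z$, define
$$R(S)=1-\overline{q(S)}^{\,2},\qquad \rho(S)=\lambda_{\max}(S)/n .$$
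We will see that $R(S)<1$ exactly when $\rho(S)>1$, and that $R(I(p))$ is the optimal risk for a sign signal when $p$ is known.

With known noise one works with the entries $\psi_{p_{ij}}(Y_{ij})$. The quality of another transformation $g$ can be measured without knowing the score, because integration by parts gives
$$\mathsf E_p(2g'-g^2)=I(p)-\mathsf E_p(g-\psi_p)^2. \tag{2.1}$$
For arrays $p,\nu$, let $H(p,\nu)_{ij}$ be (2.1) with density $p_{ij}$ and $g=\psi_{\nu_{ij}}$. This matrix is linear in $p$, and $H(p,p)=I(p)$.

In general the scores cannot be estimated consistently. We instead seek transformations that obey the score identity $\mathsf Eg'=\mathsf Eg^2$ on average over every large rectangle, and that compete with every simple array in the sense of (2.1).

## 3 Estimation of the Noise Scores

### 3.1 Score matching in a finite basis

Fix an integer $J$. Let $f=(f_1,\dots,f_{J^2})^{\mathsf T}$ consist of the odd continuous functions that are linear between the knots $l/J$, $0\le l\le J^2$, are constant on $[J,\infty)$, and satisfy $f_l(l'/J)=\mathbb 1\{l=l'\}$.

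View $\Phi=(ff^{\mathsf T},f')$ as a bounded even function with values in a Euclidean space $\mathbb R^D$. Put
$$t_{ij}=(G_{ij},b_{ij})=\mathsf E\,\Phi(\xi_{ij}).$$
For moments $(G,b)$, the best $g=c^{\mathsf T}f$ in (2.1) has $c=G^{-1}b$ and value $b^{\mathsf T}G^{-1}b$.

We use a polytope $\mathcal K$ that contains the moments of all members of $\mathcal P_\kappa$, and on which $G\succ0$ and $b^{\mathsf T}G^{-1}b\in[1/\kappa_1,\kappa_1]$. It exists for large $J$ (Section S1). A grid of side $\eta$ divides it into *cells*.

### 3.2 Computational algorithm

Assign each pair $\{i,j\}$ independently to validation sets $\mathcal V_1,\mathcal V_2$, with probability $n^{-1/4}$ each. Then form $N$ *training folds* in succession, each taking every unassigned pair with probability $\alpha$. The remaining pairs are called *main*.

**Algorithm 1.** Start all $\hat t_{ij}$ at one point of $\mathcal K$. For $k=1,\dots,N$:

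1. For each cell $\mathcal C$ and coordinate $l\le D$, form
$$\widehat\Gamma_{ij}=\alpha^{-1}\,\mathbb 1\{\{i,j\}\in\text{fold }k\}\,\mathbb 1\{\hat t_{ij}\in\mathcal C\}\,\big(\Phi_l(Y_{ij})-\hat t_{ij,l}\big).$$
Let $\widetilde\Gamma$ be its spectral part with eigenvalues of magnitude at least $\tau\sqrt n$.
2. If every $\widetilde\Gamma$ has $\|\widetilde\Gamma\|_F<\beta n$, stop.
3. Otherwise take one violating $(\mathcal C,l)$. For each $\hat t_{ij}\in\mathcal C$, add $\widetilde\Gamma_{ij}/2$ to its coordinate $l$ and project onto $\mathcal K$.

From the final $\hat t_{ij}=(\widehat G_{ij},\hat b_{ij})$ define
$$\hat c_{ij}=\widehat G_{ij}^{-1}\hat b_{ij},\qquad \widehat S_{ij}=\hat b_{ij}^{\mathsf T}\hat c_{ij},\qquad W_{ij}=\mathbb 1\{\{i,j\}\text{ main}\}\,\hat c_{ij}^{\mathsf T}f(Y_{ij}).$$

## 4 Estimation of the Signal

Write $\circ$ for the entrywise product, and let
$$V_k(u,v)=n^{-5/4}\sum_{(i,j):\,\{i,j\}\in\mathcal V_k}Y_{ij}u_iv_j,\qquad k=1,2 .$$

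**Spectral step.** For $U\subset[n]$, set $W$ to zero outside $U\times U$. Let $w$ be a top unit eigenvector of
$$n^{-1/2}W-n^{-1}\operatorname{diag}\big((W\circ W)\mathbf 1\big), \tag{4.1}$$
a data-driven version of the matrix of Pak et al. (2023). For each $i$, clip the vector $(\lambda\sqrt n\,W_{ik}^2w_k)_k$ to $[-1,1]^n$. Among these $n$ vectors, let $v^U$ maximize $V_1(v,v)$.

**Refinement.** Split $[n]$ into $K$ groups of nearly equal size, and let $\ell(i)$ be the group of $i$. For $\Omega\subset[K]$, let $U_\Omega=\{i:\ell(i)\notin\Omega\}$. We define vectors $m^\Omega$ supported on $U_\Omega$.

For $|\Omega|=T+1$, put $m^\Omega=\pm v^{U_\Omega}$. The sign is chosen so that $V_1(m^\Omega,v^{U_{\Omega_0}})\ge0$, where $\Omega_0=[T+1]$. For smaller $\Omega$ and $i\in U_\Omega$, put
$$m_i^\Omega=\begin{cases}c_1\tanh\Big(n^{-1/2}\sum_{k:\{i,k\}\text{ main}}Y_{ik}\,m_k^{\Omega\cup\{\ell(i)\}}\Big),&|\Omega|=T,\\[4pt] \tanh\Big(n^{-1/2}\sum_kW_{ik}\,m_k^{\Omega\cup\{\ell(i)\}}\Big),&|\Omega|<T.\end{cases}$$
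Here $c_1\in(0,1]$. A run returns the two candidates $m^\emptyset$ and $c_1v^{[n]}$.

**Tuning parameter selection.** The parameters $(J,\mathcal K,\eta,\beta,N,\alpha,\tau,\lambda,K,T,c_1)$ do not depend on $n$ and can be taken rational. Enumerate all such tuples and run the first $\lceil\log n\rceil$. Discard runs that are ill-defined or exceed $n^3\log n$ arithmetic operations, counting an eigendecomposition as $O(n^3)$.

Among the returned candidates and the zero vector, choose $\hat m$ to minimize $\|m\|^4/n^2-2V_2(m,m)$. The estimator is $\widehat X=\hat m\hat m^{\mathsf T}$. It needs no information on the noise, not even $\kappa$.

## 5 Theoretical Properties

All limits are along sequences with $\kappa$ fixed. We use the following conditions.

**C1.** The $x_i$ are i.i.d., with $|x_i|\le\kappa$ and $\mathsf Ex_i^2=1$.

**C2.** Every $p_{ij}$ belongs to $\mathcal P_\kappa$.

**C3.** Either (a) $p$ is simple, or (b) $p_{ij}=\mathcal N(0,\sigma_{ij}^2)$ and $\|(h(\sigma_{ij}^2))_{i,j}\|_*=o(n^{3/2})$. In (b), $h$ is an unknown function with $|h|\le\kappa$ and $1/\kappa\le h'\le\kappa$ on an interval containing the variances.

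Condition C3(b) holds if the variances, the precisions or the log-variances form a matrix of rank $o(n)$.

### 5.1 Noise scores

Let $\|X\|_\square=n^{-2}\max_{u,v\in[-1,1]^n}u^{\mathsf T}Xv$. Write $X\le_\delta X'$ if $u^{\mathsf T}(X-X')v\le\delta n^2$ for all $u,v\in[0,1]^n$.

On main pairs put $A_{ij}=\hat c_{ij}^{\mathsf T}b_{ij}$ and $B_{ij}=\hat c_{ij}^{\mathsf T}G_{ij}\hat c_{ij}$, and set both to zero elsewhere. These are the actual signal gain and noise variance of $W_{ij}$. Below, $C$ depends on $\kappa$, and $C_J$ on $\kappa$ and $J$.

**Lemma 1.** *Assume C1–C2. Fix a large $J$ and $\eta\in(0,1)$. Let $\nu$ be simple, or let $\nu=p$ under C3(b). For suitable $\beta,N,\alpha,\tau$, whp every row has at most $\eta n$ pairs that are not main, and*
$$\|A-\widehat S\|_\square+\|B-\widehat S\|_\square\le C_J\eta,\qquad H(p,\nu)\le_{\,C/J+C_J\sqrt\eta}\ \widehat S .$$

### 5.2 Signal

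The first theorem gives the benchmark, for every array.

**Theorem 1.** *Assume C2 and a sign signal. The smallest expected loss of an estimator that knows $p$ is $R(I(p))+o(1)$.*

**Theorem 2.** *Assume C1–C3.*

*(a) If $\liminf\rho(I(p))>1$, then $\widehat X$ achieves weak recovery.*

*(b) For a sign signal, $\mathsf EL(\widehat X)=R(I(p))+o(1)$.*

The next result allows any arrangement of the densities.

**Theorem 3.** *Assume C1–C2. If some sequence of partitions into $o(n)$ classes has $\liminf\rho(I(\bar p))>1$, then $\widehat X$ achieves weak recovery.*

### 5.3 Comparison with a known profile

Fix $r$ and a compact interval $\mathcal I\subset(0,\infty)$. Partition $[n]$ into $r$ classes, and let $\pi_{ij}$ be distributions on $\mathcal I$ that are constant on blocks. Put $\nu_{ij}=\int\mathcal N(0,s)\,\pi_{ij}(ds)$.

Let $\mathcal Q_n$ consist of the deterministic Gaussian profiles with variances in $\mathcal I$ such that
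$$\int_{\mathcal I}\Big\|\big(\mathbb 1\{\sigma_{ij}^2\le s\}-\pi_{ij}([0,s])\big)_{i,j}\Big\|_\square\,ds\le n^{-1/4}.$$
These profiles have the prescribed histogram in each block, spread evenly over the block.

**Theorem 4.** *For a sign signal, the minimax risk over $\mathcal Q_n$ is $R(I(\nu))+o(1)$, and $\widehat X$ attains it. In particular, it tends to one if $\rho(I(\nu))\le1$.*

Thus the threshold in Theorem 3 cannot be lowered. Consider $r=1$, where only the limiting histogram $\pi$ of the variances is specified and their arrangement is adversarial. Weak recovery is then possible for all arrangements if and only if $I(\nu)>1$. This quantity lies between the reciprocals of the arithmetic and harmonic mean variances:
$$1/\mathsf E_\pi\sigma^2\le I(\nu)\le\mathsf E_\pi\sigma^{-2}.$$
The right inequality is strict unless $\pi$ is a point mass, because $\psi_\nu(\xi)=\mathsf E(\xi/\sigma^2\mid\xi)$.

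**Corollary 1.** *Consider a sign signal and any $a\in(0,1)$. There are classes of Gaussian variance profiles, with entries in $[1/2,2]$ and rank at most $an$, on which the known-profile risk stays uniformly below one while the minimax risk tends to one.*

## 6 Concluding Remarks

Ignorance of the noise is asymptotically free at every sublinear rank. Without such structure, the guaranteed threshold is that of the pooled densities.

The exact risk is proved only for sign signals. For other bounded priors we prove recovery above the threshold, and do not claim impossibility below it. We also assume symmetric noise, bounded heterogeneity and a normalized signal strength. The constants in the algorithm are very large, and a practical version remains to be developed.

## Supplementary Material

### S1 Preliminaries

We use the standard fact that a symmetric matrix with independent, centered, bounded entries has operator norm $O(\sqrt n)$, whp and in expectation. For symmetric $X$ with entries bounded by $\Lambda$, each entry of $X^3$ is at most $\Lambda^2n^2\|X\|_\square$ in magnitude. Bounding $\operatorname{tr}X^4$ gives
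$$\|X\|\le n\,(\Lambda^3\|X\|_\square)^{1/4}. \tag{S.1}$$

**Approximation.** Scores of members of $\mathcal P_\kappa$ satisfy $|\psi|\le\kappa(1+|y|)$ and $|\psi'|\le C(1+y^2)$. The interpolant $\sum_l\psi(l/J)f_l$ is therefore within $C(1+y^2)/J$ of $\psi$ everywhere. By (2.1), the moments of any $p\in\mathcal P_\kappa$ satisfy
$$I(p)-C/J^2\le b^{\mathsf T}G^{-1}b\le I(p). \tag{S.2}$$
The class is tight and its log-densities are uniformly locally Lipschitz. Its members are thus uniformly bounded below on compact sets, so $G$ is uniformly positive definite. The set of moments is bounded and convex, and a close enough rational polytope around it serves as $\mathcal K$.

Consequently, the entries of $W,A,B$ are bounded by some $\Lambda=C_J$. Since $f$ is odd and $\int(|p'|+|p''|)\le C$, Taylor expansion gives, conditionally on $x$, the split and the training data,
$$\mathsf EW_{ij}=n^{-1/2}A_{ij}x_ix_j+O(n^{-1}),\qquad \mathsf EW_{ij}^2=B_{ij}+O(n^{-1/2}). \tag{S.3}$$

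**Decoupling.** Algorithm 1 uses only the magnitudes $|Y_{ij}|$. With $d=x_ix_j/\sqrt n$, the likelihood ratio of $|Y_{ij}|$ to $|\xi_{ij}|$ is
$$\frac{p_{ij}(y-d)+p_{ij}(y+d)}{2p_{ij}(y)}=1+O\big(d^2(1+y^2)e^{C|dy|}\big).$$
Its second moment is $1+O(n^{-2})$, so the product over the training pairs has bounded second moment. By Cauchy–Schwarz, it suffices to prove whp statements about a fixed run with the training entries replaced by pure noise. We do so in Sections S2–S4. Then $x$ is independent of $(\widehat S,A,B)$.

**Validation.** Take polynomially many vectors in $[-1,1]^n$ computed without the observations in $\mathcal V_k$. Whp, for all pairs of them,
$$V_k(u,v)=n^{-2}\langle u,x\rangle\langle v,x\rangle+o(1). \tag{S.4}$$
Indeed, the indicator matrix of $\mathcal V_k$ is $n^{-1/4}\mathbf 1\mathbf 1^{\mathsf T}+O(\sqrt n)$ in operator norm. The noise sums are $O(n\log n)$ by Bernstein's inequality and a union bound.

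Now $L(mm^{\mathsf T})=n^{-2}(\|x\|^4+\|m\|^4-2\langle m,x\rangle^2)$, so whp $\widehat X$ is within $o(1)$ of the best candidate. Every fixed valid tuple costs $O(n^3)$ and is eventually run. It therefore suffices to exhibit a good tuple for each accuracy $\varepsilon$.

**The fixed point.** The function $\varphi$ is increasing and strictly concave on $[0,\infty)$ (Deshpande et al., 2017, Lemma 6.1), and $\varphi(s)=s-O(s^2)$. In particular it is 1-Lipschitz. By monotone iteration, $q(S)$ exists and dominates every $z\in[0,1]^n$ with $z\le\varphi(Sz/n)$.

**Lemma S1.** *For $\varepsilon,c_0\in(0,1)$ there are $\delta,\gamma>0$ depending on $(\varepsilon,\kappa)$, and $T$ depending also on $c_0$, such that the following hold for all $S\in\mathcal M$. Write $P=S/n$ and $q=q(S)$.*

*(a) If $z\in[0,1]^n$ and $(z-\varphi(Pz))_+$ has average at most $\delta$, then $\bar z\le\bar q+\varepsilon$.*

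*(b) If $S'\in\mathcal M$ and $S'\le_\delta S$, then $R(S)\le R(S')+2\varepsilon$.*

*(c) The iteration $q^0=c_0\mathbf 1$, $q^{t+1}=\varphi(Pq^t)$ satisfies $\overline{q^T}\ge\bar q-\varepsilon$.*

*(d) If $\bar q\ge\varepsilon$, then $\rho(S)\ge1+\gamma$. Also $\bar q\ge(\rho(S)-1)/C$.*

*Proof.* By strict concavity, for $\theta$ in a compact subset of $(0,1)$ and $s\in[\varepsilon/\kappa_1,\kappa_1]$,
$$\varphi(\theta s)\ge(1+\gamma')\,\theta\,\varphi(s)\quad\text{for some }\gamma'>0. \tag{S.5}$$

(a) Assume $\bar z>\varepsilon$, so $Pz\ge\varepsilon/\kappa_1$. Put $z'=\varphi(Pz)$ and $\theta=1-\varepsilon/2$. Then $Pz'\ge Pz-\kappa_1\delta\ge(1-\kappa_1^2\delta/\varepsilon)Pz$. For small $\delta$, concavity and (S.5) give
$$\varphi(\theta Pz')\ge(1-\kappa_1^2\delta/\varepsilon)(1+\gamma')\theta z'\ge\theta z'.$$
Hence $\theta z'\le q$, and $\bar z\le\bar q+\varepsilon/2+\delta$.

(b) Apply (a) to $z=q(S')$, using $(z-\varphi(Pz))_+\le((S'-S)z/n)_+$.

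(c) Assume $\bar q>\varepsilon$. Let $\theta_t$ be the largest $\theta\le1$ with $q^t\ge\theta q$. Then $\theta_0\ge c_0$, and $\theta_t$ is nondecreasing by concavity. By (S.5), it grows geometrically until it reaches $1-\varepsilon$.

(d) If $\bar q\ge\varepsilon$, then $Pq\ge\varepsilon/\kappa_1$, so $q=\varphi(Pq)\le Pq/(1+\gamma)$. This gives the first claim. The Perron vector $u$ of $S$, scaled to have maximum one, satisfies $u\ge\kappa_1^{-2}$. If $\rho>1$, then $su\le\varphi(s\rho u)$ for $s=(\rho-1)/C$, whence $q\ge su$. ∎

### S2 Proof of Lemma 1

Let $N_0$ be the number of pairs $(\mathcal C,l)$. Take $\beta=\eta/N_0$ and $N>4\operatorname{diam}(\mathcal K)^2/\beta^2$. In a given round put
$$\Gamma_{ij}=\mathbb 1\{\hat t_{ij}\in\mathcal C\}(t_{ij,l}-\hat t_{ij,l}).$$
Given the past, $\widehat\Gamma$ has independent entries and is unbiased for $\Gamma$ on the unassigned pairs. Choose $\alpha\le\eta/(2N)$ small, and then $\tau$ large. Whp the claim on rows holds and, in all rounds,
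$$\widehat\Gamma=\Gamma+E_1+E_2,\qquad\|E_1\|\le\tau\sqrt n/4,\qquad\|E_2\|_F\le\beta n/4 .$$
Here $E_1$ is the centered part, and $E_2$ accounts for the diagonal and the pairs already assigned.

Suppose an update occurs. Since $\|\widetilde\Gamma\|_*\le\|\widetilde\Gamma\|_F^2/(\tau\sqrt n)$, we get $\langle\Gamma,\widetilde\Gamma\rangle\ge\|\widetilde\Gamma\|_F^2/2$. Projection does not increase the distance to $t_{ij}\in\mathcal K$. So $\sum\|t_{ij}-\hat t_{ij}\|^2$ drops by at least
$$\langle\Gamma,\widetilde\Gamma\rangle-\|\widetilde\Gamma\|_F^2/4\ge\beta^2n^2/4 .$$
The algorithm therefore stops at step 2 within $N$ rounds. At that point, each $\Gamma$ is the sum of a matrix of Frobenius norm at most $2\beta n$ and one of operator norm at most $2\tau\sqrt n$.

Let $F:\mathcal K\to\mathbb R^D$ have supremum norm and Lipschitz constant at most $C_J$, and let $X$ have entries bounded by $C_J$. Replace $F$ by a constant on each cell and sum over $(\mathcal C,l)$. Simultaneously for all such $F$ and $X$, this gives
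$$\Big|n^{-2}\sum_{i,j}X_{ij}\langle t_{ij}-\hat t_{ij},F(\hat t_{ij})\rangle\Big|\le C_J\eta+O\big(n^{-3/2}\|X\|_*\big). \tag{S.6}$$
On main pairs, dropping subscripts, $A-\widehat S=\hat c^{\mathsf T}(b-\hat b)$ and $B-\widehat S=\hat c^{\mathsf T}(G-\widehat G)\hat c$. Taking $X=uv^{\mathsf T}$ in (S.6) proves the cut-norm bounds.

For the last claim, put $c_{ij}=(\psi_{\nu_{ij}}(l/J))_l$. By (2.1), the interpolation bound and $(c-\hat c)^{\mathsf T}G(c-\hat c)\ge0$, we have entrywise
$$\begin{aligned}H(p,\nu)-C/J&\le2c^{\mathsf T}b-c^{\mathsf T}Gc\\&\le\widehat S+\hat c^{\mathsf T}(G-\widehat G)\hat c+2c^{\mathsf T}\{(b-\hat b)-(G-\widehat G)\hat c\}.\end{aligned} \tag{S.7}$$
It remains to bound the cut norm of the last term.

If $\nu$ is simple, apply (S.6) with $X_{ij}=u_ic_{ij,l}v_j$, which has nuclear norm $o(n^{3/2})$.

Under C3(b), let $\omega=\mathbf 1^{\mathsf T}G\mathbf 1=\mathsf E\min(1,J^2\xi^2)$ and $\hat\omega=\mathbf 1^{\mathsf T}\widehat G\mathbf 1$. By C2 the variances lie in a compact subinterval of $(0,\infty)$, on which $\omega$ is an increasing bi-Lipschitz function of $\sigma^2$. Hence $h(\sigma^2)=\tilde h(\omega)$ and $c=\tilde c(\omega)$, where $\tilde h$ is increasing and bi-Lipschitz on $\mathbb R$, and $\tilde c$ is bounded and Lipschitz.

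Apply (S.6) once with $X=(h(\sigma_{ij}^2))$ and constant $F$, and once with $X=\mathbf 1\mathbf 1^{\mathsf T}$ and $F$ proportional to $\tilde h(\hat\omega)$. Subtracting gives
$$n^{-2}\sum_{i,j}(\omega_{ij}-\hat\omega_{ij})\big(\tilde h(\omega_{ij})-\tilde h(\hat\omega_{ij})\big)\le C_J\eta .$$
The mean square of $\omega-\hat\omega$ is thus at most $C_J\eta$. Replacing $c$ by $\tilde c(\hat\omega)$ in the last term of (S.7) costs $C_J\sqrt\eta$ in cut norm. The resulting term is covered by (S.6) with $X=uv^{\mathsf T}$. ∎

### S3 The spectral step

We use the following result. Let $Z$ be symmetric with zero diagonal and independent centered entries bounded by $C/\sqrt n$. Let $A_0$ be deterministic and symmetric. Then, uniformly in $A_0$ and the law of $Z$,
$$\lambda_{\max}(A_0+Z)=\inf_{M\succ0}\lambda_{\max}\big(A_0+M^{-1}+\mathsf E\,ZMZ\big)+o_P(1). \tag{S.8}$$
This combines spectrum universality (Brailovskaya and van Handel, 2024), the two-sided comparison with the free model (Bandeira et al., 2024), and the formula of Lehner (1999). In their notation, $\sigma=O(1)$ and $v,\sigma_*,R=O(n^{-1/2})$.

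**Lemma S2.** *Given $\gamma>0$ and $\Lambda$, there are $\eta_0,\lambda,c_*>0$ with the following property. Assume C1 and (S.3), with $A,B,\widehat S$ fixed. If $\rho(\widehat S)\ge1+\gamma$ and $A,B$ are within $\eta_0$ of $\widehat S$ in cut norm, then whp the spectral step returns $v$ with $|\langle v,x\rangle|\ge c_*n$.*

For a subset $U$, the lemma is applied with $W,A,B$ set to zero outside $U\times U$.

*Proof.* Constants here may depend on $\gamma$ and $\Lambda$. Put $P=B/n$, $D_x=\operatorname{diag}(x)$ and $Z=(W-\mathsf E[W\mid x])/\sqrt n$. By (S.1), (S.3) and Hoeffding's inequality, the matrix (4.1) is whp within $C\eta_0^{1/4}$ in operator norm of
$$D_xPD_x-\operatorname{diag}(P\mathbf 1)+Z. \tag{S.9}$$
If $M$ has diagonal vector $m$, then
$$\|\mathsf EZMZ-\operatorname{diag}(Pm)\|=O(\|M\|/\sqrt n).$$
Indeed, the off-diagonal entries are $\operatorname{Var}(Z_{ij})M_{ji}$, and can be bounded in Frobenius norm.

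*Step 1: the noise edge.* Let $u\in[\kappa_1^{-2},1]^n$ be the Perron vector of $\widehat S$. By the cut-norm bound, the set $\mathcal B=\{i:(Pu)_i<(1+\gamma/2)u_i\}$ has size at most $C\eta_0n$.

Define $s$ by $1/(1-s)=1+\gamma/4$. Take $M=\operatorname{diag}(m)$, with $m_i=1-su_i$ off $\mathcal B$ and $m_i=2$ on $\mathcal B$. Then
$$1/m_i-(P(\mathbf 1-m))_i\le\begin{cases}1-s\gamma u_i/4+C\eta_0,&i\notin\mathcal B,\\ 1/2+C\eta_0,&i\in\mathcal B.\end{cases}$$
Put $7\zeta=\min\{1/2,s\gamma/(4\kappa_1^2)\}$. For small $\eta_0$, (S.8) gives $\lambda_{\max}(Z-\operatorname{diag}(P\mathbf 1))\le1-6\zeta$ whp.

*Step 2: the outlier.* We show that, whp over $x$, the infimum in (S.8) for the matrix (S.9) is at least $1-4\zeta$. Suppose some $M$ gives a smaller value. Replace it by $(M^{-1}+\zeta\,\mathrm{Id})^{-1}\preceq M$, which has norm at most $1/\zeta$ and raises the value by at most $\zeta$. For large $n$ we obtain
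$$\Delta(m):=\operatorname{diag}\big((1-2\zeta)\mathbf 1+P(\mathbf 1-m)\big)\succeq D_xPD_x+M^{-1}.$$
Since $P$ has zero diagonal, $\Delta(m)_{ii}\ge(M^{-1})_{ii}\ge1/m_i$.

Because $P\ge0$ entrywise, the iteration $z\mapsto(1/\Delta(z)_{ii})_i$ started at zero increases and stays below $m$. Its limit $m^*$ does not depend on $x$. The matrix $\Delta^*=\Delta(m^*)$ satisfies
$$\Delta^*m^*=\mathbf 1,\qquad 0<\Delta^*_{ii}\le C,\qquad\Delta^*\succeq D_xPD_x.$$

Suppose first that $\Delta^*+\zeta\,\mathrm{Id}-P$ is not positive definite. Then there is a unit vector $z$, not depending on $x$, with $Pz=\theta(\Delta^*+\zeta\,\mathrm{Id})z$ and $\theta\ge1$. It satisfies $\|z\|_\infty\le C/\sqrt n$ and $z^{\mathsf T}Pz\ge z^{\mathsf T}\Delta^*z+\zeta$. By bounded differences and $\mathsf Ex_i^2=1$,
$$(x\circ z)^{\mathsf T}(\Delta^*-D_xPD_x)(x\circ z)=z^{\mathsf T}(\Delta^*-P)z+o_P(1).$$
This is negative whp, contradicting $\Delta^*\succeq D_xPD_x$.

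Otherwise $\Delta^*+\zeta\,\mathrm{Id}-P$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The vector $z=\mathbf 1-m^*\le\mathbf 1$ satisfies
$$(\Delta^*+\zeta\,\mathrm{Id}-P)z=\zeta z-2\zeta\mathbf 1\le0 .$$
Hence $z\le0$ and $\Delta^*\preceq(1-2\zeta)\mathrm{Id}$. It follows that $\lambda_{\max}(P)<1$. But (S.1) gives $\lambda_{\max}(P)\ge1+\gamma-C\eta_0^{1/4}>1$, a contradiction.

*Step 3: correlation.* For small $\eta_0$, Steps 1 and 2 give $w^{\mathsf T}D_xPD_xw\ge\zeta$ whp. Thus $\|P(x\circ w)\|\ge\zeta/\kappa$. Since $\|W\circ W-B\|=O(\sqrt n)$ whp, some $i$ satisfies
$$\Big|\sum_kW_{ik}^2w_kx_k\Big|\ge\zeta\sqrt n/(2\kappa).$$
Clipping changes a number $y$ by at most $y^2$. The $i$th vector therefore has $|\langle v,x\rangle|/n\ge\lambda\zeta/(2\kappa)-\kappa\lambda^2\Lambda^4$. For small $\lambda$ this is a positive constant, which we call $2c_*$. Now apply (S.4). ∎

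### S4 The refinement

**Lemma S3.** *Assume a sign signal, and fix $J$ and $\varepsilon\in(0,1)$. There are $\lambda,c_1,T,K$ and $\eta_1>0$ with the following property. Suppose $A,B$ are within $\eta_1$ of $\widehat S$ in cut norm, and each row has at most $\eta_1n$ pairs that are not main. Then whp either $m=0$ or $m=m^\emptyset$ satisfies $L(mm^{\mathsf T})\le R(\widehat S)+8\varepsilon$.*

*Proof.* If $\overline{q(\widehat S)}<\varepsilon$, the zero vector suffices. Otherwise $\rho(\widehat S)\ge1+\gamma$ by Lemma S1(d). Take $\eta_0,\lambda,c_*$ from Lemma S2. The remaining constants are chosen in the order $c_1,T,K,\eta_1$.

When $(T+1)/K$ and $\eta_1$ are small, Lemma S2 applies to every $U_\Omega$ with $|\Omega|=T+1$. By (S.4), whp the initial vectors all correlate with $x$ with the same sign. The recursion is odd, so we may analyze the version in which each is oriented to have $\langle m^\Omega,x\rangle\ge0$.

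Condition on $x$. In this version, $m^\Omega$ uses no main entry outside $U_\Omega\times U_\Omega$. Given $m^{\Omega\cup\{\ell\}}$, the coordinates $m_i^\Omega$ in group $\ell$ are therefore independent, and each is a function of a sum of fresh independent variables. By Lindeberg replacement, their first two moments can be computed, up to $O(n^{-1/2})$, with a Gaussian sum of the same mean and variance.

Put $\varphi_j(\mu,s)=\mathsf E\tanh^j(g)$ for $g\sim\mathcal N(\mu,s)$ and $j=1,2$. Both functions are Lipschitz in $(\mu,s)$. We claim that
$$\mu\ge s\ge0\quad\Longrightarrow\quad\varphi_1(\mu,s)\ge\varphi_2(\mu,s)\ge\varphi(s). \tag{S.10}$$
For $s>0$, conditioning on $|g|$ gives $\varphi_1=\mathsf E[\tanh(g)\tanh(\mu g/s)]$. This proves the first inequality, with equality at $\mu=s$. The second holds because $|g|$ increases stochastically with $\mu\ge0$. The case $s=0$ follows by continuity.

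At level $|\Omega|=T$, the argument of $\tanh$ multiplied by $x_i$ has mean at least $c_*-\eta_1\ge c_*/2$ and variance at most $C$. Choose $c_1>0$ such that $\varphi_1\ge2c_1$ on this range. The conditional moments then satisfy
$$\mathsf E\,x_im_i\ge c_1^2\ge\mathsf E\,m_i^2\ge c_1^4 .$$
Take $q^t$ and $T$ from Lemma S1(c), with $S=\widehat S$ and $c_0=c_1^4$.

We prove by induction that the following holds whp. For $|\Omega|=T-t$, $m=m^\Omega$, and $z$ equal to $\mathbf 1$ or to any row of $\widehat S$,
$$\langle z,x\circ m\rangle\ge\langle z,m\circ m\rangle-e_tn,\qquad\langle z,m\circ m\rangle\ge\langle z,q^t\rangle-e_tn. \tag{S.11}$$
Hoeffding's inequality within each group lets us replace $x_im_i$ and $m_i^2$ by their conditional means, at cost $o(n)$ for all these $z$. The omitted groups cost $CTn/K$. Thus (S.11) holds with $e_0=CT/K+o(1)$.

For the inductive step, let $|\Omega|=T-t-1$, $i\in U_\Omega$ and $m'=m^{\Omega\cup\{\ell(i)\}}$. By (S.3), the argument of $\tanh$ multiplied by $x_i$ has mean and variance
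$$(A(x\circ m'))_i/n+o(1),\qquad(B(m'\circ m'))_i/n+o(1).$$
Replacing $A$ and $B$ by $\widehat S$ changes these numbers by at most $2K\eta_1n$ in total over $i$, since there are at most $K$ vectors $m'$. Call the new values $\mu_i$ and $s_i$. By (S.11), $\mu_i\ge s_i-e_t$ and $s_i\ge(\widehat Sq^t)_i/n-e_t$. Then (S.10) gives
$$\varphi_1(\mu_i,s_i)\ge\varphi_2(\mu_i,s_i)-Ce_t,\qquad\varphi_2(\mu_i,s_i)\ge q_i^{t+1}-Ce_t .$$
This proves (S.11) with $e_{t+1}=C(e_t+K\eta_1+T/K)+o(1)$.

Choose $K$ large and then $\eta_1$ small, so that $e_T\le\varepsilon$. For $m=m^\emptyset$ put $s=\|m\|^2/n$. Then $\langle m,x\rangle/n\ge s-\varepsilon$ and $s\ge\overline{q(\widehat S)}-2\varepsilon$. Hence
$$L(mm^{\mathsf T})=1+s^2-2\langle m,x\rangle^2/n^2\le1-s^2+4\varepsilon\le R(\widehat S)+8\varepsilon .\qquad∎$$

### S5 Proof of Theorem 1

For the upper bound, skip the training and set $\hat t=t$. Then $A=B=\widehat S$ on main pairs. Apply (S.2), Lemma S1(b) and Lemma S3, with $J$ large and $\varepsilon$ arbitrary.

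For the lower bound we use the cavity method with pinning (Montanari, 2008; Raghavendra and Tan, 2012). Reveal $x$ on a list $\Theta$ of independent uniform indices, whose length is uniform on $\{0,\dots,\lfloor\sqrt n\rfloor-1\}$. For any data $\mathcal G$ such that $\Theta$ is independent of $(x,\mathcal G)$, the chain rule for mutual information and Pinsker's inequality give
$$n^{-2}\sum_{k,l}\mathsf E\operatorname{Cov}(x_k,x_l\mid\mathcal G,\Theta,x_\Theta)^2\le\frac{2\log2}{\lfloor\sqrt n\rfloor}. \tag{S.12}$$
Let $\hat x_i=\mathsf E(x_i\mid Y,\Theta,x_\Theta)$ and $Q=\|\hat x\|^2/n$. By (S.12), every estimator has risk at least $1-\mathsf EQ^2-o(1)$.

Fix $i$. Let $\langle\cdot\rangle$ denote the posterior given $\Theta$, $x_\Theta$ and the entries outside row and column $i$, and put $m_k=\langle x_k\rangle$. We may ignore the event $i\in\Theta$, of probability $o(1)$. Under $\langle\cdot\rangle$, the sign $x_i$ is then uniform and independent of the others.

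Let $p_k^\pm(y)=p_{ik}(y\mp n^{-1/2})$. Under a reference law $\mathsf E_0$, draw the $Y_{ik}$ independently from $(p_k^++p_k^-)/2$. Define
$$\theta_k=\frac{p_k^+-p_k^-}{p_k^++p_k^-}(Y_{ik}).$$
The bounds on $\psi$ and $\psi'$ give $\theta_k=n^{-1/2}\psi_{p_{ik}}(Y_{ik})+O((1+Y_{ik}^2)/n)$. Therefore
$$\mathsf E_0\theta_k=0,\qquad s_k:=\mathsf E_0\theta_k^2=I(p_{ik})/n+O(n^{-3/2}),\qquad\mathsf E_0|\theta_k|^3=O(n^{-3/2}).$$

Put $\mathcal L_\pm(z)=\prod_{k\ne i}(1\pm\theta_kz_k)$. Given $x$ with $x_i=\pm1$, row $i$ has likelihood ratio $\mathcal L_\pm(x)$. For $z,z'\in[-1,1]^n$,
$$\mathsf E_0\,\mathcal L_\pm(z)\mathcal L_\pm(z')=\exp\Big(\sum_{k\ne i}s_kz_kz_k'\Big)+O(1/n). \tag{S.13}$$
Let $x,x'$ be independent posterior samples. By (S.12), both $\sum s_kx_kx_k'$ and $\sum s_kx_km_k$ equal $s:=\sum s_km_k^2$ up to $o(1)$ in mean square. Expanding squares with (S.13) now gives, uniformly in $i$ and $k\ne i$,
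$$\mathsf E\,\mathsf E_0\big(\langle\mathcal L_\pm(x)\rangle-\mathcal L_\pm(m)\big)^2=o(1),\qquad\mathsf E\,\mathsf E_0\big\langle(x_k-m_k)\mathcal L_\pm(x)\big\rangle^2=o(1). \tag{S.14}$$

The second estimate implies $\mathsf E|\hat x_k-m_k|=o(1)$. Indeed, if row $i$ and $x_i=\pm1$ are both revealed, the expected absolute change in the posterior mean of $x_k$ is $\mathsf E_0|\langle(x_k-m_k)\mathcal L_\pm\rangle|$. Revealing only the row gives a smaller expected change, by Jensen's inequality.

Next, the expectation of $\hat x_i^2$ over row $i$ equals
$$\mathsf E_0\frac{(\langle\mathcal L_+\rangle-\langle\mathcal L_-\rangle)^2}{2(\langle\mathcal L_+\rangle+\langle\mathcal L_-\rangle)}.$$
The integrand is Lipschitz in its two arguments, so (S.14) lets us substitute $\mathcal L_\pm(m)$. In the resulting product experiment, the posterior mean of $x_i$ is $\tanh\big(\sum_k\operatorname{artanh}(m_k\theta_k)\big)$.

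The inner sum is $\sum_km_k\theta_k+o_P(1)$, by the third-moment bound. Given $x_i=\pm1$, the latter sum has mean $\pm s$ and variance $s+O(1/n)$. Lindeberg replacement shows that the expectation is $\varphi(s)+o(1)$, with the error measured in $L^1$.

Finally, $Q=\|m\|^2/n+o(1)$ in $L^1$, and $m$ does not depend on row $i$. With $P=I(p)/n$, we obtain uniformly in $i$
$$\mathsf E[Q\hat x_i^2]=\mathsf E\big[Q\,\varphi\big((P(\hat x\circ\hat x))_i\big)\big]+o(1).$$
If $\mathsf EQ<\varepsilon$, then $\mathsf EQ^2<\varepsilon$. Otherwise put $z_i=\mathsf E[Q\hat x_i^2]/\mathsf EQ$. Jensen's inequality under the law tilted by $Q$ gives $z\le\varphi(Pz)+o(1)$. By Lemma S1(a),
$$(\mathsf EQ^2)^{1/2}\le\mathsf EQ^2/\mathsf EQ=\bar z\le\overline{q(I(p))}+\varepsilon .$$
Since $\varepsilon$ is arbitrary, the lower bound follows. ∎

### S6 Proofs of Theorems 2 and 3

Let $\nu$ be as in Lemma 1, and let $S\in\mathcal M$ satisfy $\|S-H(p,\nu)\|_\square\to0$. Given $\varepsilon$, choose $J$ large, then the parameters of Lemma S3, and then $\eta$ small. Lemma 1 gives $S\le_\delta\widehat S$ whp, with $\delta$ as in Lemma S1. For a sign signal, Lemmas S1(b) and S3 then provide a candidate with loss at most $R(S)+10\varepsilon$ whp. Validation and boundedness of the loss yield
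$$\mathsf EL(\widehat X)\le R(S)+o(1). \tag{S.15}$$
Taking $\nu=p$ and $S=I(p)$, together with Theorem 1, proves Theorem 2(b).

For Theorem 2(a) take $\nu=p$, and for Theorem 3 take $\nu=\bar p$. Let $u\in[\kappa_1^{-2},1]^n$ be the Perron vector of $I(\nu)$. In both cases,
$$u^{\mathsf T}H(p,\nu)u=u^{\mathsf T}I(\nu)u .$$
For the pooled array, this holds because $u$ is constant on classes and $H$ is linear in $p$.

With $J$ large and $\eta$ small, Lemma 1 therefore gives $\rho(\widehat S)\ge1+\gamma$ whp, for a fixed $\gamma>0$. Decreasing $\eta$ further, Lemma S2 gives $|\langle v^{[n]},x\rangle|\ge c_*n$. For $c_1\le c_*$, the candidate $c_1v^{[n]}$ has loss at most $1-c_1^4+o(1)$ whp. ∎

### S7 Proofs of Theorem 4 and Corollary 1

Choose $\kappa$ so that $\mathcal P_\kappa$ contains all centered Gaussians with variance in $\mathcal I$. The array $\nu$ has $r$ classes, so it is simple.

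On each block, $H(p,\nu)_{ij}=\chi(\sigma_{ij}^2)$ for a function $\chi$ with bounded derivative, as is seen by differentiating the Gaussian density. Moreover $I(\nu_{ij})=\int\chi\,d\pi_{ij}$, and
$$\chi(\sigma_{ij}^2)-\int\chi\,d\pi_{ij}=-\int_{\mathcal I}\chi'(s)\big(\mathbb 1\{\sigma_{ij}^2\le s\}-\pi_{ij}([0,s])\big)\,ds. \tag{S.16}$$
Hence $\|H(p,\nu)-I(\nu)\|_\square=O(r^2n^{-1/4})$ on $\mathcal Q_n$. Applying (S.15) along a nearly worst sequence of profiles gives the upper bound.

For the lower bound, draw the variances independently from $\pi_{ij}$. The integral defining $\mathcal Q_n$ has expectation $O(n^{-1/2})$, so the profile lies in $\mathcal Q_n$ whp. Marginally, the noise entries are independent with densities $\nu_{ij}$. Theorem 1 bounds the average risk below by $R(I(\nu))-o(1)$. Estimators may be clipped entrywise to $[-1,1]$, so profiles outside $\mathcal Q_n$ contribute $o(1)$. This proves Theorem 4.

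For the corollary, take two classes, the first of size $\lfloor an/2\rfloor$. Let $\pi_{ij}$ be uniform on $\{s,2s\}$ when both indices are in the first class, and the point mass at $s$ otherwise. Keep the profiles in $\mathcal Q_n$ that equal $s$ outside the first block. They have rank at most $an/2+1$, and the lower bound above uses only such profiles.

By (S.16) with $\chi(y)=1/y$, their precision matrices are within $o(1)$ in cut norm of $S^*=(\mathsf E_{\pi_{ij}}\sigma^{-2})$. This matrix strictly exceeds $I(\nu)$ on the first block and equals it elsewhere. At $s=1$, the limits $\rho_1$ of $\rho(I(\nu))$ and $\rho_2$ of $\rho(S^*)$ therefore satisfy $1/2\le\rho_1<\rho_2\le1$.

Both limits scale as $1/s$, so choose $s\in(\rho_1,\rho_2)$. The minimax risk then tends to one. By (S.1), Lemma S1(d) and Theorem 1, the known-profile risk stays uniformly below one. ∎
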